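\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\vt}{\vartheta^{\ast}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\begin{document}

\title{Uniqueness of minimum power-divergence estimators and the maximal design effect of a log-linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric estimators of the intracluster correlation coefficient rest on a log-linear model fitted by minimum power divergence, with an index $\lambda>-1$. We show that this fit is unique for every positive table if and only if $\lambda\geq-1/\vt$, where $\vt$ is the largest overdispersion that the sufficient statistic of the model can have. A hierarchical model with $m$ generators has $\vt=m$ if it is decomposable, and $\vt=\infty$ otherwise. We also classify all log-linear models whose minimum Hellinger distance estimator is always unique. They are direct sums of two-way independence models and of models for unordered pairs given by positive semidefinite matrices. Without offsets, the latter correspond to the graphs with least eigenvalue at least $-2$.
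\end{abstract}

\section{Introduction\label{sec1}}

Suppose that $n$ units from each of $N$ independent clusters are classified into the cells $\mathcal{X}=\{1,\dots,M\}$, and that the vector of counts $Y^{(\ell)}$ of cluster $\ell$ satisfies
\begin{equation}
\E[Y^{(\ell)}]=np,\qquad\Var[Y^{(\ell)}]=\vartheta_{n}\,n\Sigma_{p},\qquad\vartheta_{n}=1+(n-1)\rho^{2},\label{mom}
\end{equation}
with $\Sigma_{p}=\mathrm{diag}(p)-pp^{T}$. Here $\vartheta_{n}$ is the design effect and $\rho^{2}$ the intracluster correlation coefficient. The vector $p$ is taken from a log-linear model $\cP=\{p(\theta):\theta\in\mathbb{R}^{M_{0}}\}$,
\begin{equation}
p_{r}(\theta)=c_{r}\exp\{w_{r}^{T}\theta-\psi(\theta)\},\qquad r\in\mathcal{X}.\label{model}
\end{equation}
The $w_{r}^{T}$ are the rows of a real design matrix $W$ such that $(1_{M},W)$ has full column rank, and $\psi$ normalizes. The offsets $c_{r}>0$ are known, and in most applications they all equal one.

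Alonso-Revenga, Mart\'{\i}n and Pardo (2015) fit $\cP$ to the pooled table $\ph=\sum_{\ell}Y^{(\ell)}/(nN)$. Their quasi minimum power-divergence estimator (QMPE) $\widehat{\theta}_{\lambda}$ minimizes the divergence of Cressie and Read (1984),
\begin{equation}
d_{\lambda}(\ph,p(\theta))=\frac{1}{\lambda(1+\lambda)}\Big(\sum_{r}\ph_{r}^{\,1+\lambda}p_{r}(\theta)^{-\lambda}-1\Big).\label{div}
\end{equation}
For $\lambda=0$ this is the Kullback--Leibler divergence $D(\ph\|p(\theta))$, and $\lambda=-1/2$ gives the minimum Hellinger distance estimator. They then modify the estimator of Brier (1980) into
\begin{equation}
\widetilde{\vartheta}=\frac{1}{(N-1)(M-1)}\sum_{\ell,r}\frac{(Y_{r}^{(\ell)}-n\ph_{r})^{2}}{np_{r}(\widehat{\theta}_{\lambda})},\qquad\widetilde{\rho}^{\,2}=\frac{\widetilde{\vartheta}-1}{n-1}.\label{semi}
\end{equation}
The definition is given for an arbitrary $W$, while the computations use the two-way independence model and values of $\lambda$ from $2$ down to $-1/2$. Since the fitted probabilities are denominators in (\ref{semi}), two minimizers of (\ref{div}) can lead to very different values of $\widetilde{\rho}^{\,2}$. We therefore ask: \emph{for which log-linear models, and which $\lambda$, is the QMPE uniquely defined whatever the data?} It turns out that $-1/2$ is the exact limit for the independence model, that no unsaturated model with distinct rows allows a smaller value, and that the models which reach it can be listed.

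The answers known to us concern independence and conditional independence. Minimizing (\ref{div}) amounts to minimizing the R\'{e}nyi divergence of order $1+\lambda$. For two-way independence, Lapidoth and Pfister (2016) showed that this problem is convex in the pair of margins for orders at least $1/2$, and need not be convex for smaller orders. Tomamichel and Hayashi (2018) studied the same minimization for product and Markov distributions. For mutual independence of $m$ variables, the Perron--Frobenius theorem for multilinear forms (Lim, 2005; Friedland, Gaubert and Han, 2013) gives uniqueness for $-1/m\leq\lambda<0$, and the latter authors give examples of non-uniqueness below this range. These arguments use the product form of the parameter space, which a general model (\ref{model}) lacks. For general toric varieties, Helmer and Sturmfels (2018) count the complex critical points of the Euclidean distance, but such counts do not decide whether the positive critical point is unique.

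Section \ref{sec2} introduces the maximal design effect $\vt$ and shows that it determines the range of uniqueness for every log-linear model. Section \ref{sec3} computes it for all hierarchical models. Section \ref{sec4} contains the main result, the classification of the models with $\vt\leq2$. Two examples are worked out in Section \ref{sec5}, and Section \ref{sec6} concludes. Proofs are collected in the Appendix. We always take $\lambda>-1$, the range in which an empty cell does not make (\ref{div}) infinite.

\section{Maximal design effect and uniqueness of the QMPE\label{sec2}}

Let $\Delta$ be the set of probability vectors on $\mathcal{X}$, and $\Delta^{\circ}$ the set of strictly positive ones, which we call positive tables. Let $V$ be the column space of $(1_{M},W)$, regarded as a space of functions on $\mathcal{X}$. We call $W^{T}q$ the \emph{mean} of $q\in\Delta$. The closure $\overline{\cP}$ has exactly one element with the same mean as $q$. It is the extended maximum likelihood fit of $q$, and we denote it by $\Pi q$.

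\begin{definition}
The maximal design effect of the model $\cP$ is
\begin{equation}
\vt=\sup\Big\{\frac{\E_{q}[f^{2}]}{\E_{p}[f^{2}]}:\ f\in V\setminus\{0\},\ p\in\cP,\ q\in\Delta,\ W^{T}q=W^{T}p\Big\}\in[1,\infty].\label{def}
\end{equation}
\end{definition}

Because $\E_{q}[f]=\E_{p}[f]$ and $V$ contains the constants, $\vt$ is also the supremum of $\Var_{q}[f]/\Var_{p}[f]$ over non-constant $f\in V$. It is thus the largest factor by which the variance of the sufficient statistic can exceed the value that the model assigns to it, when its expectation is kept fixed.

\begin{remark}
The name comes from (\ref{mom}). Take as cells the possible values of $Y^{(\ell)}$, and as $\cP$ the multinomial family. A law $q$ satisfying (\ref{mom}) gives the variance ratio $\vartheta_{n}$. Each $f\in V$ is a sum of $n$ scores, one for each unit, so the Cauchy--Schwarz inequality gives $\vt\leq n$. Equality is attained by the $n$-inflated multinomial law with $\rho^{2}=1$, under which all the units of a cluster fall in the same category.
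\end{remark}

\begin{theorem}
\label{T1}For $\lambda>-1$ and $\ph\in\Delta^{\circ}$, the function $\theta\mapsto d_{\lambda}(\ph,p(\theta))$ attains its minimum. With the convention $1/\infty=0$, the following statements hold.
\begin{enumerate}
\item[i)] If $\lambda\geq-1/\vt$, then for every positive table this function has exactly one stationary point, which is its global minimizer.
\item[ii)] If $\lambda<-1/\vt$, then for some positive table it has at least two global minimizers. Moreover, for all tables in a non-empty open set $\mathcal{U}\subset\Delta^{\circ}$ it has a stationary point which is not a local minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{A2}.
\end{proof}

\begin{remark}
Under clustering, a correct model and a large total sample size do not keep $\ph$ out of $\mathcal{U}$. Let the clusters be Dirichlet-multinomial with $0<\rho^{2}<1$, and let $n\rightarrow\infty$ with $N$ fixed. Then $\ph$ converges in law to an average of $N$ independent Dirichlet vectors, whose support is all of $\Delta$. Hence $\liminf\Pr(\ph\in\mathcal{U})>0$.
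\end{remark}

Above the threshold, the QMPE can be computed from any starting point by a sequence of ordinary maximum likelihood fits.

\begin{theorem}
\label{T2}Let $-1/\vt<\lambda<0$, $\ph\in\Delta^{\circ}$ and $p^{(0)}\in\cP$. Define probability vectors by
\[
q_{r}^{(t)}\propto\ph_{r}^{\,1+\lambda}(p_{r}^{(t)})^{-\lambda},\qquad p^{(t+1)}=\Pi q^{(t)},\qquad q_{r}^{\ast}\propto\ph_{r}^{\,1+\lambda}p_{r}(\widehat{\theta}_{\lambda})^{-\lambda}.
\]
Then $D(q^{\ast}\|q^{(t)})\leq(|\lambda|\vt)^{t}D(q^{\ast}\|q^{(0)})$, and $p^{(t)}\rightarrow p(\widehat{\theta}_{\lambda})$.
\end{theorem}

\begin{proof}
See Appendix \ref{A2}.
\end{proof}

This is an alternating minimization in the sense of Csisz\'{a}r and Tusn\'{a}dy (1984). For two-way independence, convergence rates of a related alternating scheme were obtained by Burri (2025).

\section{Hierarchical log-linear models\label{sec3}}

Let the cells be the joint values $x$ of finitely many variables, each with at least two levels. A hierarchical model is specified by its generators $C_{1},\dots,C_{m}$. These are sets of variables, none contained in another, which together cover all the variables. There are no offsets, and $V$ consists of the sums $\sum_{j}f_{j}(x_{C_{j}})$. The model is decomposable if its generators are the maximal cliques of a chordal graph.

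\begin{theorem}
\label{T3}Whatever the numbers of levels, a hierarchical model with $m$ generators has
\[
\vt=\begin{cases}
m, & \text{if it is decomposable,}\\
\infty, & \text{otherwise.}
\end{cases}
\]
Hence the QMPE is unique for every positive table if and only if $\lambda\geq-1/m$ in the first case, and if and only if $\lambda\geq0$ in the second.
\end{theorem}

\begin{proof}
See Appendix \ref{A3}.
\end{proof}

For a three-way table the thresholds are as follows.
\begin{center}
\begin{tabular}{llcc}\hline
Model & Generators & $\vt$ & Range of uniqueness\\\hline
Joint independence & $[12][3]$ & $2$ & $\lambda\geq-1/2$\\
Conditional independence & $[13][23]$ & $2$ & $\lambda\geq-1/2$\\
Mutual independence & $[1][2][3]$ & $3$ & $\lambda\geq-1/3$\\
No three-factor interaction & $[12][13][23]$ & $\infty$ & $\lambda\geq0$\\\hline
\end{tabular}
\end{center}
In particular, a hierarchical model is decomposable exactly when some negative $\lambda$ always gives a unique fit. Geiger, Meek and Sturmfels (2006) give other characterizations of decomposability, among them one by rationality of the maximum likelihood estimator.

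\section{Models with a unique minimum Hellinger distance estimator\label{sec4}}

We return to arbitrary real design matrices. Merging cells with equal rows and adding their offsets does not change (\ref{def}), so in this section the rows $w_{r}$ are assumed distinct. The model is saturated if $\cP=\Delta^{\circ}$.

A \emph{two-way independence model} has as cells the pairs $(i,j)$ of a rectangular array, and consists of the distributions $p_{ij}\propto x_{i}y_{j}$ with $x_{i},y_{j}>0$. The \emph{direct sum} of models on disjoint sets of cells consists of all mixtures, with positive weights, of one member of each. For instance, conditional independence of two variables given a third is a direct sum of two-way independence models. One further family is needed.

\begin{definition}
Let $\Gamma=(\gamma_{ij})$ be a symmetric matrix with non-negative entries and unit diagonal. The pair model with matrix $\Gamma$ has as cells the unordered pairs $\{i,j\}$ with $\gamma_{ij}>0$, the case $i=j$ included. It consists of the distributions
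\[
p_{\{i,i\}}=\frac{x_{i}^{2}}{x^{T}\Gamma x},\qquad p_{\{i,j\}}=\frac{2\gamma_{ij}x_{i}x_{j}}{x^{T}\Gamma x}\quad(i\neq j),\qquad x_{i}>0.
\]
\end{definition}

A pair model describes an exchangeable cluster of two units with prescribed odds ratios. The identity matrix gives a saturated model, and the matrix of ones gives the Hardy--Weinberg model.

\begin{theorem}
\label{T4}Let $\cP$ be a log-linear model with distinct rows.
\begin{enumerate}
\item[i)] If $\cP$ is saturated, then $\vt=1$. Otherwise $\vt\geq2$.
\item[ii)] $\vt\leq2$ if and only if $\cP$ is a direct sum of two-way independence models (possibly none) and of at most one pair model, whose matrix is positive semidefinite.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendices \ref{A4} and \ref{A5}.
\end{proof}

By Theorem \ref{T1}, the models in ii) are precisely those whose minimum Hellinger distance estimator is unique for every positive table. For $-1<\lambda<-1/2$, only the saturated models retain uniqueness.

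The \emph{vertex--edge model} of a simple graph has one cell for each vertex and one for each edge. Its only constraints are that the probability of each edge be the geometric mean of the probabilities of its two ends.

\begin{corollary}
Suppose that the rows are distinct and that all $c_{r}=1$. The minimum Hellinger distance estimator is unique for every positive table if and only if $\cP$ is a direct sum of two-way independence models and of the vertex--edge model of a graph whose adjacency matrix has no eigenvalue below $-2$. Either kind of summand may be absent.
\end{corollary}

\begin{proof}
Each summand contains the uniform distribution on its cells. For a pair model this means $\Gamma=I+A/2$, with $A$ an adjacency matrix, and the model is then the vertex--edge model of that graph. Finally, $I+A/2$ is positive semidefinite exactly when no eigenvalue of $A$ is below $-2$.
\end{proof}

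Cameron, Goethals, Seidel and Shult (1976) proved that the connected graphs with this property are the generalized line graphs and finitely many exceptions arising from the root system $E_{8}$. As a small illustration, the star with $k$ edges has least eigenvalue $-\sqrt{k}$, so its model has an always unique Hellinger fit exactly when $k\leq4$.

\section{Numerical examples\label{sec5}}

\subsection{Housing satisfaction (Brier, 1980)}

Alonso-Revenga et al.\ (2015) fit independence to the pooled table with rows $(18,6,0)$, $(28,28,3)$ and $(4,5,4)$. Here $\vt=2$, so their value $\lambda=-1/2$ lies exactly on the threshold. The empty cell does no harm. The Hellinger fit is given by the leading singular vectors of the matrix $R=(\ph_{ij}^{\,1/2})$, and these are unique and positive because $RR^{T}$ and $R^{T}R$ have positive entries.

\subsection{Three binary responses}

Consider mutual independence in a $2\times2\times2$ table, for which $\vt=3$. Take $N=2$ clusters of size $n=52$ with counts, in lexicographic order,
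\[
Y^{(1)}=(21,1,1,1,1,1,1,25)^{T},\qquad Y^{(2)}=(28,0,0,0,0,0,0,24)^{T}.
\]
The pooled counts are $49$ in the first and last cells and $1$ elsewhere. This pattern follows an example of Friedland et al.\ (2013). If $x,y,z$ are the square roots of the three margins, the fit with $\lambda=-1/2$ maximizes
\[
(x_{1}+x_{2})(y_{1}+y_{2})(z_{1}+z_{2})+6(x_{1}y_{1}z_{1}+x_{2}y_{2}z_{2})
\]
over non-negative unit vectors. A symmetric multilinear form attains its largest absolute value over Euclidean unit vectors at equal arguments (Banach, 1938). For $x=y=z$ and $\sigma=x_{1}+x_{2}$ the form equals $9\sigma-2\sigma^{3}$, which is largest at $\sigma^{2}=3/2$. We obtain two global minimizers of (\ref{div}), in which every variable takes its first level with probability $\pi=(2\pm\sqrt{3})/4$. Formula (\ref{semi}) gives $\widetilde{\vartheta}=(4096+48\pi^{-3})/728$, so the same data yield
\[
\widetilde{\rho}^{\,2}=0.092\qquad\text{or}\qquad\widetilde{\rho}^{\,2}=4.39\ \text{(which would be truncated to }1).
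\]
By symmetry, the weighted least squares starting value is $\theta=0$. This is a further stationary point, at which the Newton--Raphson method would remain. For $\lambda\geq-1/3$ it is the only one.

\section{Concluding remarks\label{sec6}}

Negative values of $\lambda$ are usually chosen to reduce the influence of outlying cells. The constant $\vt$ says how far this choice can be taken while the estimating equations keep a single root for every positive table. It depends on the model only, and not on the cluster sizes or the distribution within clusters. Beyond the threshold, a root should not be inserted in (\ref{semi}) without a global search.

These are statements about all tables. They do not conflict with the asymptotic theory for $N\rightarrow\infty$ under a correct model, where $\ph$ approaches $\cP$. We have not treated $\lambda\leq-1$, or $\phi$-divergences outside the power family.

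\appendix

\section{Appendix}

\subsection{Notation and preliminary results\label{A1}}

We identify a cell $r$ with the point $w_{r}$, and $V$ with the affine functions on the polytope $\Omega=\mathrm{conv}\{w_{r}\}$. A face of $\Omega$ is identified with the set of cells in it. The point mass at $r$ is $\delta_{r}$. A \emph{relation} is a vector $z\in\mathbb{R}^{M}$ orthogonal to $V$, that is, an affine dependence among the cells. The \emph{restriction} of $\cP$ to a set of cells is the log-linear model obtained by conditioning on that set.

We use the following standard facts (Barndorff-Nielsen, 1978; Csisz\'{a}r and Shields, 2004; Fienberg and Rinaldo, 2012). The closure $\overline{\cP}$ is the union of the restrictions of $\cP$ to the non-empty faces. The map $\Pi$ is continuous, and the support of $\Pi q$ is the smallest face containing the mean of $q$. Finally,
\begin{equation}
D(q\|p)=D(q\|\Pi q)+D(\Pi q\|p),\qquad q\in\Delta,\ p\in\overline{\cP}.\label{pyth}
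\end{equation}
If $\vt<\infty$, the continuity of $\Pi$ gives
\begin{equation}
\E_{q}[f^{2}]\leq\vt\,\E_{\Pi q}[f^{2}]\qquad\text{for all }q\in\Delta,\ f\in V.\label{closed}
\end{equation}
In particular, restriction to a face cannot increase $\vt$.

Put $H(q)=-\sum_{r}q_{r}\log(q_{r}/c_{r})$ and $K(q)=H(\Pi q)$, so that $K(q)-H(q)=D(q\|\Pi q)\geq0$. Both functions are continuous on $\Delta$. On $\Delta^{\circ}$ they are real analytic, and $K(q)=\min_{\theta}\{\psi(\theta)-\theta^{T}W^{T}q\}$ has gradient $-\log(\Pi q/c)$ modulo constant vectors.

\begin{lemma}
\label{L1}For $s>0$, the function $H-sK$ is concave on $\Delta$ if and only if $s\vt\leq1$.
\end{lemma}

\begin{proof}
Let $q\in\Delta^{\circ}$, $p=\Pi q$, and let $z\neq0$ have zero sum. The second derivative of $-H$ in the direction $z$ is $\sum_{r}z_{r}^{2}/q_{r}$. That of $-K$ is
\[
z^{T}W(W^{T}\Sigma_{p}W)^{-1}W^{T}z=\max_{f}\frac{(f^{T}z)^{2}}{\Var_{p}[f]},
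\]
where $f$ runs over the non-constant elements of $V$. By the Cauchy--Schwarz inequality, the maximum over $z$ of $(f^{T}z)^{2}/\sum_{r}(z_{r}^{2}/q_{r})$ is $\Var_{q}[f]$. So concavity holds exactly when $s\Var_{q}[f]\leq\Var_{p}[f]$ for all such $q$ and $f$. Positive $q$ suffice in (\ref{def}), since $q$ can be moved slightly towards $p$.
\end{proof}

\begin{lemma}
\label{L2}Assume $\vt<\infty$. Let $B=\{r:f(r)\leq\tau\}$ be non-empty, with $f\in V$ and $\tau\in\mathbb{R}$. If $g\in V$ vanishes on $B$, and the relation $z$ is non-negative outside $B$, then $z_{r}g(r)=0$ for every $r$.
\end{lemma}

\begin{proof}
Suppose $z_{r}g(r)\neq0$, so that $r\notin B$ and $z_{r}>0$. Let $p\propto ce^{-Tf}$, which is in $\cP$, and let $\varepsilon=\min_{B}p/\max|z|$. Then $q=p+\varepsilon z$ is in $\Delta$, has the same mean as $p$, and satisfies $\E_{q}[g^{2}]\geq\varepsilon z_{r}g(r)^{2}$. As $T\rightarrow\infty$, the cells outside $B$ have $p$-probability $o(\varepsilon)$. Hence $\E_{p}[g^{2}]=o(\varepsilon)$ and $\vt=\infty$.
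\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}\label{A2}}

For $\lambda\geq0$ the divergence tends to infinity at the boundary of $\Delta$, so a minimizer exists. It is the only stationary point. Indeed, $d_{0}$ is strictly convex in $\theta$, and for $\lambda>0$ so is
\[
\log\sum_{r}\ph_{r}^{\,1+\lambda}p_{r}(\theta)^{-\lambda}=\log\sum_{r}\ph_{r}^{\,1+\lambda}c_{r}^{-\lambda}e^{-\lambda w_{r}^{T}\theta}+\lambda\psi(\theta).
\]
From now on $s=-\lambda\in(0,1)$, and the problem is to maximize $S(p)=\sum_{r}\ph_{r}^{\,1-s}p_{r}^{s}$.

\step{Existence.} The function $S$ attains its maximum on the compact set $\overline{\cP}$. Let $p_{0}\in\overline{\cP}$ be supported on a proper face $F$. Take a member of $\cP$ whose restriction to $F$ is $p_{0}$, and tilt it by $e^{-Tg}$, where $g\in V$ is zero on $F$ and positive elsewhere. This gives members $(1-\varepsilon)p_{0}+\varepsilon u_{\varepsilon}$ of $\cP$ with $\varepsilon\downarrow0$, where $u_{\varepsilon}\in\Delta$ is supported outside $F$. At these points $S$ equals $(1-\varepsilon)^{s}S(p_{0})+\varepsilon^{s}S(u_{\varepsilon})$. This exceeds $S(p_{0})$ for small $\varepsilon$, because $\min_{\Delta}S>0$. So all maximizers belong to $\cP$.

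\step{A dual problem.} Let $q[p]\in\Delta$ have components $\ph_{r}^{\,1-s}p_{r}^{s}/S(p)$. Direct calculation gives
\begin{equation}
(1-s)D(q\|\ph)+sD(q\|p)=-\log S(p)+D(q\|q[p]).\label{var}
\end{equation}
This is the variational formula for the R\'{e}nyi divergence (van Erven and Harremo\"{e}s, 2014, Theorem 30), which Lapidoth and Pfister (2016) applied to the independence model. Minimize the left side of (\ref{var}) over $\Delta\times\overline{\cP}$. For fixed $p$ the only minimizer is $q[p]$. For fixed $q$ it is $\Pi q$, by (\ref{pyth}). Hence $p\mapsto q[p]$ is a bijection, with inverse $\Pi$, from the maximizers of $S$ onto the minimizers of
\[
J(q)=(1-s)D(q\|\ph)+sD(q\|\Pi q)=-(H-sK)(q)-\eta^{T}q,\qquad\eta=(1-s)\log(\ph/c).
\]
Also $\min J=-\log\max S$. In particular, all minimizers of $J$ lie in $\Delta^{\circ}$.

With $p=p(\theta)$, the gradient and the Hessian of $\theta\mapsto\log S(p(\theta))$ are
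\begin{equation}
sW^{T}(q[p]-p)\qquad\text{and}\qquad sW^{T}(s\Sigma_{q[p]}-\Sigma_{p})W.\label{hess}
\end{equation}
So $\theta$ is stationary if and only if $\Pi q[p]=p$. In that case $q[p]$ is stationary for $J$, whose gradient is $\log q-(1-s)\log\ph-s\log\Pi q$ modulo constant vectors.

\step{Part i).} If $s\vt\leq1$, then $J$ is convex by Lemma \ref{L1}, so every stationary $\theta$ is a global minimizer of (\ref{div}). Suppose that $J$ had two minimizers. It would be constant on the segment between them and, being analytic on $\Delta^{\circ}$, on the whole chord of $\Delta$ through them. By continuity the endpoints of the chord would be minimizers outside $\Delta^{\circ}$, which is impossible.

\step{Part ii).} If $s\vt>1$, then $G=H-sK$ is not concave on $\Delta^{\circ}$. So at some $q\in\Delta^{\circ}$ it is strictly below its concave envelope $\overline{G}$ on $\Delta$. Let $-\eta$ be a supergradient of $\overline{G}$ at $q$. By continuity and compactness, $q$ is a finite convex combination $\sum_{i}t_{i}q_{i}$ with $t_{i}>0$ and $\overline{G}(q)=\sum_{i}t_{i}G(q_{i})$. Each $q_{i}$ then maximizes $G(\cdot)+\eta^{T}(\cdot)$, and the $q_{i}$ are not all equal. For the table $\ph\propto c\,e^{\eta/(1-s)}$, the function $J$ has at least two minimizers, and therefore so has (\ref{div}).

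For the second assertion, choose $q\in\Delta^{\circ}$, $p=\Pi q$ and $f\in V$ with $s\Var_{q}[f]>\Var_{p}[f]$. Put $q_{t}=p+t(q-p)$. The determinant of $W^{T}(s\Sigma_{q_{t}}-\Sigma_{p})W$ is a polynomial in $t$ which is non-zero at $t=0$. Hence, for some $t$ close to $1$, this matrix is non-singular and has a positive eigenvalue. For the table $\ph\propto(q_{t}/p^{s})^{1/(1-s)}$ we have $q[p]=q_{t}$. By (\ref{hess}), $p$ is then a non-degenerate stationary point and is not a local maximizer of $S$. By the implicit function theorem, all nearby tables have such a point too. This proves Theorem \ref{T1}.

\step{Theorem \ref{T2}.} Apply (\ref{var}) and (\ref{pyth}) with $q=q^{\ast}$ and $p=\Pi q^{(t)}$, to get
\[
J(q^{\ast})+sD(\Pi q^{\ast}\|\Pi q^{(t)})=-\log S(p^{(t+1)})+D(q^{\ast}\|q^{(t+1)}).
\]
Since $J(q^{\ast})\leq-\log S(p^{(t+1)})$, it follows that $D(q^{\ast}\|q^{(t+1)})\leq sD(\Pi q^{\ast}\|\Pi q^{(t)})$. The Bregman divergences of $-H$ and $-K$ are $D(q^{\ast}\|q)$ and $D(\Pi q^{\ast}\|\Pi q)$, respectively. As $\vt H-K$ is concave, the second is at most $\vt$ times the first. This gives the stated bound, and then $p^{(t+1)}\rightarrow\Pi q^{\ast}=p(\widehat{\theta}_{\lambda})$.

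\subsection{Proof of Theorem \ref{T3}\label{A3}}

We recall three properties of decomposable models (Lauritzen, 1996). The generators are the nodes of a junction tree, in which those containing any given variable form a subtree. They can be ordered so that, for $j>1$, the set $R_{j}=C_{j}\cap(C_{1}\cup\dots\cup C_{j-1})$ lies in one earlier generator. Under every $p\in\cP$, $x_{C_{j}}$ is then conditionally independent of the variables in $C_{1}\cup\dots\cup C_{j-1}$ given $x_{R_{j}}$. We put $R_{1}=\emptyset$.

For each variable $x_{i}$, fix a function $\xi_{i}$ of it which takes both values $\pm1$ and no others. Let $\pi$ be a positive product distribution under which the $\xi_{i}$ are fair signs. It belongs to every hierarchical model.

\step{Decomposable models, upper bound.} Let $f=\sum_{j}f_{j}(x_{C_{j}})$ and $p\in\cP$. For $j=m,\dots,2$ in turn, subtract $\E_{p}[f_{j}|x_{R_{j}}]$ from the current $f_{j}$ and add it to the term of an earlier generator containing $R_{j}$. Then centre the first term. We obtain
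\[
f=\E_{p}[f]+\sum_{j}g_{j}(x_{C_{j}}),\qquad\E_{p}[g_{j}|x_{R_{j}}]=0.
\]
By conditional independence, the $g_{j}$ are orthogonal under $p$. Any $q$ with the same mean as $p$ has the same $C_{j}$-margins, so
\[
\Var_{q}[f]\leq m\sum_{j}\E_{q}[g_{j}^{2}]=m\sum_{j}\E_{p}[g_{j}^{2}]=m\Var_{p}[f].
\]

\step{Decomposable models, lower bound.} Put $\chi_{j}=\prod_{i\in C_{j}}\xi_{i}$, and $\chi_{I}=\prod_{j\in I}\chi_{j}$ for $I\subset\{1,\dots,m\}$. We claim that
\begin{equation}
\E_{\pi}[\chi_{I}f]=0\qquad\text{for all }f\in V\text{ and }|I|\geq2.\label{orth}
\end{equation}
Take two leaves $a,b\in I$ of the smallest subtree containing $I$, and let $a^{\prime},b^{\prime}$ be their neighbours in that subtree. Choose variables $i\in C_{a}\setminus C_{a^{\prime}}$ and $i^{\prime}\in C_{b}\setminus C_{b^{\prime}}$. Every generator containing $i$ lies on the $a$-side of the edge $aa^{\prime}$, and every generator containing $i^{\prime}$ lies on the $b$-side of $bb^{\prime}$. These two sides are disjoint, and each contains just one element of $I$. So $\xi_{i}$ and $\xi_{i^{\prime}}$ each occur exactly once in $\chi_{I}$, and no generator contains both $i$ and $i^{\prime}$. This proves (\ref{orth}).

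Now let $q$ have the following non-negative density with respect to $\pi$:
\[
\tfrac{1}{2}\prod_{j}(1+\chi_{j})+\tfrac{1}{2}\prod_{j}(1-\chi_{j})=\sum_{|I|\text{ even}}\chi_{I}.
\]
By (\ref{orth}), $q$ is a probability vector with the same mean as $\pi$. The signs $\chi_{1},\dots,\chi_{m}$ are orthogonal under $\pi$ and all equal under $q$, as in a cluster of size $m$ with $\rho^{2}=1$. For $f=\sum_{j}\chi_{j}$, the ratio in (\ref{def}) is $m^{2}/m=m$.

\step{Other models.} Join two variables when they share a generator. If the model is not decomposable, there is a set $U$ of $k$ variables of one of two kinds:
\begin{enumerate}
\item[(a)] a minimal complete set contained in no generator, in which case $k\geq3$;
\item[(b)] a chordless cycle, with $k\geq4$.
\end{enumerate}
Consider the model on $\{\pm1\}^{U}$ generated by the sets $C_{j}\cap U$. Lift distributions from $\{\pm1\}^{U}$ to $\mathcal{X}$ by the kernel $\pi(\cdot|\xi_{U})$. Members of the small model are lifted to members of $\cP$. Equality of means is preserved, since $\E_{\pi}[f_{j}(x_{C_{j}})|\xi_{U}]$ depends only on $\xi_{C_{j}\cap U}$. Every ratio in (\ref{def}) for the small model thus occurs for $\cP$, and it is enough to treat the small model.

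In case (a), $V$ is the orthogonal complement of $z=\prod_{i\in U}\xi_{i}$. Take three cells $a,b,e$ at which $z=1$. Then $f=\delta_{a}+\delta_{b}-2\delta_{e}$ and $g=\delta_{a}-\delta_{b}$ are in $V$, and $B=\{f\leq0\}$ omits only $a$ and $b$. Since $z_{a}g(a)\neq0$, Lemma \ref{L2} gives $\vt=\infty$.

In case (b), number the variables along the cycle. The set $\{\xi_{3}=\dots=\xi_{k}\}$ is a face, being the zero set of the non-negative function $\sum_{i=3}^{k-1}(1-\xi_{i}\xi_{i+1})\in V$. The restriction to this face is the model of case (a) for $\xi_{1},\xi_{2},\xi_{3}$. So again $\vt=\infty$.

\subsection{Heights above a face, and proof of Theorem \ref{T4} i)\label{A4}}

From here on the rows are distinct. The next lemma turns the variance bound into a constraint on the positions of the cells in $\Omega$.

\begin{lemma}
\label{L3}Assume $\vt<\infty$. For each non-empty proper face $F$ there is a function $h_{F}\in V$, the height above $F$, such that
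\begin{equation}
h_{F}=0\ \text{on }F,\qquad1\leq h_{F}\leq\vt\ \text{on the cells outside }F.\label{height}
\end{equation}
If $F$ is a vertex $v$, the set of cells $L_{v}=\{h_{v}=1\}$ has two further properties.
\begin{enumerate}
\item[(a)] Every cell $t$ satisfies $t-v=\sum_{b\in L_{v}}x_{b}(b-v)$ for some $x_{b}\geq0$ with $\sum_{b}x_{b}=h_{v}(t)$. Consequently $\mathrm{conv}\,L_{v}$ is a cross-section of the tangent cone of $\Omega$ at $v$, and its vertices are the cells nearest to $v$ on the edges at $v$.
\item[(b)] The restriction of $\cP$ to $L_{v}$ has maximal design effect at most $\vt$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_{r}=(1,w_{r})$, and let $Z$ be the quotient of $\mathbb{R}^{1+M_{0}}$ by the span of $\{a_{r}:r\in F\}$. The linear forms on $Z$ are the elements of $V$ which vanish on $F$. Those that are at least $1$ on all cells outside $F$ form a polyhedron. It is non-empty because $F$ is a face, and it contains no line because these cells span $Z$. Let $h_{F}$ be one of its vertices. Then $L=\{h_{F}=1\}$ spans $Z$.

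We claim that the image in $Z$ of every cell lies in the cone generated by $L$. Suppose that the image of $t$ does not. Then some facet of this cone has a defining form $g$ with $g\geq0$ on $L$ and $g(t)<0$. The kernel of $g$ in $Z$ is spanned by $L\cap\{g=0\}$, and $g(t^{\prime})>0$ for some $t^{\prime}\in L$. For small $\varepsilon>0$,
\[
B=\{h_{F}+\varepsilon g\leq1\}=F\cup(L\cap\{g=0\}).
\]
The vector $g(t^{\prime})a_{t}-g(t)a_{t^{\prime}}$ is annihilated by $g$, so it is a linear combination of $\{a_{r}:r\in B\}$. This gives a relation which is positive at $t$ and $t^{\prime}$ and zero at the other cells outside $B$. That contradicts Lemma \ref{L2}, and the claim follows. For a vertex, the claim is the representation in (a), where the sum of the coefficients is found by applying $h_{v}$.

Next we bound $h_{F}(t)$ for a cell $t\notin F$. By the claim, there is a signed vector $y$ on $F\cup L$, with the same total and mean as $\delta_{t}$, which is non-negative on $L$. Its mass on $L$ is $h_{F}(t)$. Take $q_{0}\in\overline{\cP}$ with support $F$, so that $K(q_{0})=H(q_{0})$. For small $\varepsilon$, both $q_{\varepsilon}=(1-\varepsilon)q_{0}+\varepsilon\delta_{t}$ and $q_{\varepsilon}^{\prime}=(1-\varepsilon)q_{0}+\varepsilon y$ are in $\Delta$, and they have the same mean. Thus
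\begin{align*}
H(q_{\varepsilon})&=H(q_{0})+\varepsilon\log(1/\varepsilon)+O(\varepsilon),\\
K(q_{\varepsilon})\geq H(q_{\varepsilon}^{\prime})&=K(q_{0})+h_{F}(t)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).
\end{align*}
The function $G=\vt H-K$ is concave by Lemma \ref{L1}. Hence
\[
\varepsilon\{G(\delta_{t})-G(q_{0})\}\leq G(q_{\varepsilon})-G(q_{0})\leq\{\vt-h_{F}(t)\}\,\varepsilon\log(1/\varepsilon)+O(\varepsilon),
\]
which forces $h_{F}(t)\leq\vt$.

For (b), let $p^{\circ}\propto ce^{g}$ on $L_{v}$ with $g\in V$, and let $q^{\circ}$ be a probability vector on $L_{v}$ with the same mean. Let $f\in V$ be not identically zero on $L_{v}$. Subtracting $f(v)(1-h_{v})$ does not change $f$ on $L_{v}$, so we may assume $f(v)=0$. Take $p\propto ce^{g-Th_{v}}$ on $\mathcal{X}$ and $q=p+p(L_{v})(q^{\circ}-p^{\circ})$. Then $q\in\Delta$ has the same mean as $p$. As $T\rightarrow\infty$, the cells outside $L_{v}\cup\{v\}$ have mass $o(p(L_{v}))$. Therefore $\E_{q}[f^{2}]/\E_{p}[f^{2}]\rightarrow\E_{q^{\circ}}[f^{2}]/\E_{p^{\circ}}[f^{2}]$.
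\end{proof}

\step{Part i) of Theorem \ref{T4}.} In a saturated model, equal means force $q=p$, so $\vt=1$. Now assume only that $\vt<\infty$. Let $v\neq w$ be vertices, and put $d=h_{v}(w)$ and $d^{\prime}=h_{w}(v)$. If $d>1$, then $w\notin L_{v}$, so $h_{w}\geq1$ on $L_{v}$. Applying $h_{w}$ to the representation of $w-v$ in Lemma \ref{L3}(a) gives $-d^{\prime}\geq d(1-d^{\prime})$, that is,
\begin{equation}
\frac{1}{d}+\frac{1}{d^{\prime}}\leq1.\label{harm}
\end{equation}
Hence $\vt\geq\max(d,d^{\prime})\geq2$.

Otherwise $h_{v}(w)=1$ for all distinct vertices. Then the affine function $1-h_{v}$ is $1$ at $v$ and $0$ at the other vertices, so $\Omega$ is a simplex with these functions as barycentric coordinates. By (\ref{height}), a cell which is not a vertex would have no positive coordinate. So there is no such cell, and $\cP$ is saturated.

\subsection{Proof of Theorem \ref{T4} ii)\label{A5}}

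\textit{Sufficiency.} In a direct sum, $V$ is the direct sum of the spaces of the summands, and vectors with the same mean give the same mass to each summand. So $\vt$ is the maximum of its values on the summands. By Theorem \ref{T3}, it is at most $2$ for a two-way independence model.

In a pair model, $V$ consists of the functions $f(\{i,j\})=u_{i}+u_{j}$. Represent $p$ and $q$ by symmetric probability matrices $P$ and $Q$ on ordered pairs, so that $P_{ij}\propto\gamma_{ij}x_{i}x_{j}$. They have the same mean exactly when $P$ and $Q$ have the same margin $\mu$. In that case
\[
\E_{p}[f^{2}]=2\sum_{i}\mu_{i}u_{i}^{2}+2u^{T}Pu,\qquad\E_{q}[f^{2}]\leq4\sum_{i}\mu_{i}u_{i}^{2},
\]
with equality for $Q=\mathrm{diag}(\mu)$. Hence
\begin{equation}
\text{a pair model has }\vt\leq2\text{ if and only if }\Gamma\text{ is positive semidefinite.}\label{psd}
\end{equation}

\step{Necessity.} Assume $\vt\leq2$ and $\dim\Omega\geq1$. We first determine the faces spanned by two vertices, then all relations among the vertices, and finally the remaining cells.

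By (\ref{harm}), any two distinct vertices are either \emph{near}, with $h_{v}(w)=h_{w}(v)=1$, or \emph{far}, with $h_{v}(w)=h_{w}(v)=2$. If they are near, then $w$ is a vertex of $\mathrm{conv}\,L_{v}$. By Lemma \ref{L3}(a), $[v,w]$ is then an edge with no other cell.

\step{Step 1. If $v$ and $w$ are far, the smallest face $F$ containing them is of one of two kinds. It is either a \emph{long edge}, whose only other cell is its midpoint, or a \emph{square}, which is a parallelogram with exactly four cells $v,w,u,u^{\prime}$ such that $v+w=u+u^{\prime}$ and $c_{v}c_{w}=c_{u}c_{u^{\prime}}$. In both cases $h_{v}=h_{w}=1$ on $F\setminus\{v,w\}$.}

The midpoint $o=(v+w)/2$ is in the relative interior of $F$. The function $h_{v}+h_{w}$ is at least $2$ at every cell and equals $2$ at $o$, so it equals $2$ on $F$. Hence $h_{v}=h_{w}=1$ on the set of cells $O=F\setminus\{v,w\}$. This set is not empty, by Lemma \ref{L3}(a).

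Let $q=(\delta_{v}+\delta_{w})/2$ and $p=\Pi q$, whose support is $F$. Taking the expectation of $h_{v}$ shows that $p_{v}$ and $p_{w}$ have a common value $\alpha$. Therefore $q^{\prime}=p(\cdot|O)$ also has mean $o$. Inequality (\ref{closed}) for $q$ and $h_{v}-1$ gives $\alpha\geq1/4$. If $F$ is an edge, then $O=\{o\}$ and we are done.

Otherwise $F$ has a vertex $u\in O$, which is near both $v$ and $w$. Put $f=h_{u}-1$. Then $|f|\leq1$, $f(u)=-1$ and $f(v)=f(w)=0$. For every probability vector $q^{\prime\prime}$ on $O$ with mean $o$, (\ref{closed}) gives
\[
\E_{q^{\prime\prime}}[f^{2}]\leq2(1-2\alpha)\E_{q^{\prime}}[f^{2}]\leq\E_{q^{\prime}}[f^{2}].
\]
The choice $q^{\prime\prime}=q^{\prime}$ shows that $\alpha=1/4$. Since $q^{\prime}$ is positive on $O$, we may also take $q^{\prime\prime}=q^{\prime}\pm\varepsilon z$, which shows that
\begin{equation}
\sum_{r}z_{r}f(r)^{2}=0\qquad\text{for every relation }z\text{ supported on }O.\label{rigid}
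\end{equation}

As $f(u)<0=f(o)$, some vertex $u^{\prime}$ of $F$ has $f(u^{\prime})>0$. It belongs to $O$ and is far from $u$. The construction of $q^{\prime}$, applied to the pair $u,u^{\prime}$, gives a probability vector $y$ with mean $(u+u^{\prime})/2$, supported on cells of $F$ where $f=0$. Taking the expectation of $h_{v}$ shows that $y_{v}=y_{w}$. Put $\beta=y_{v}+y_{w}\leq1$. Then
\[
z=\tfrac{1}{2}(\delta_{u}+\delta_{u^{\prime}})-y|_{O}-\beta q^{\prime}
\]
is a relation supported on $O$, and (\ref{rigid}) reads $\beta\,\E_{q^{\prime}}[f^{2}]=1$. So $\beta=1$, and $f^{2}=1$ on $O$.

From $\beta=1$ we get $u+u^{\prime}=v+w$. Thus $F$ is also the smallest face containing $u$ and $u^{\prime}$, and so $f=0$ at all its other cells. It follows that $O=\{u,u^{\prime}\}$ and that $p$ is uniform on the four cells of $F$. Since $\log(p/c)$ is affine on $F$, we have $c_{v}c_{w}=c_{u}c_{u^{\prime}}$.

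\step{Step 2. No corner of a square is an end of a long edge.}

Suppose that $v+w=e+e^{\prime}$ is a square and that $F=[v,t]$ is a long edge. Then $t$ is not in the square, and $h_{t}(e)+h_{t}(e^{\prime})=h_{t}(v)+h_{t}(w)\geq3$. So $t$ is far from $e$, say. By Step 1, $e+t=u+u^{\prime}$ for cells $u,u^{\prime}$ with $h_{t}=1$, which are either two vertices or both equal to $(e+t)/2$. The only cell of $F$ with $h_{t}=1$ is $(v+t)/2$, so $u,u^{\prime}\notin F$. Hence $h_{F}(e)=h_{F}(u)+h_{F}(u^{\prime})\geq2$, and $h_{F}(w)=h_{F}(e)+h_{F}(e^{\prime})\geq3$. This contradicts (\ref{height}).

\step{Step 3. Let $v+w=e+e^{\prime}$ be a square, and let the vertex $w^{\prime}$ be far from $v$ and near $w$. Then $e$ or $e^{\prime}$ is one of the two other corners of the square with diagonal $[v,w^{\prime}]$.}

That square exists by Steps 1 and 2. Since $h_{w^{\prime}}(e)+h_{w^{\prime}}(e^{\prime})=3$, we may assume that $e$ is far from $w^{\prime}$. Let $F$ be the edge $\{w,w^{\prime}\}$, which contains neither $e$ nor $e^{\prime}$. From $h_{F}(e)+h_{F}(e^{\prime})=h_{F}(v)\leq2$ we get $h_{F}(e)=1$. By Step 2 there is a square $w^{\prime}+e=x+x^{\prime}$, and $h_{F}(x)+h_{F}(x^{\prime})=1$. So one of $x,x^{\prime}$ lies in $F$ and must equal $w$, say $x^{\prime}=w$. Adding the two square relations gives $v+w^{\prime}=e^{\prime}+x$. Thus $e^{\prime}$ lies in the smallest face containing $v$ and $w^{\prime}$, as required.

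\step{Step 4. The corners of squares can be partitioned into rectangular arrays, each with at least two rows and two columns, whose $2\times2$ subarrays are exactly the squares.}

Fix a corner $v$. Write $e\sim e^{\prime}$ if $e$ and $e^{\prime}$ are the two neighbours of $v$ in some square. We show that the resulting graph, without isolated points, is complete bipartite.

Suppose first that $e\sim g$ and $e\sim g^{\prime}$, with $g\neq g^{\prime}$. Then $2\geq h_{g^{\prime}}(e+g-v)=1+h_{g^{\prime}}(g)$, so $g$ and $g^{\prime}$ are near. In particular, the graph has no triangle.

Suppose next that $e\sim e^{\prime}$ and $g\sim g^{\prime}$ are disjoint edges. Put $w=e+e^{\prime}-v$ and $w^{\prime}=g+g^{\prime}-v$. By Step 3, $w$ and $w^{\prime}$ are far. Hence $h_{w}(g)+h_{w}(g^{\prime})=4$, and $g$ is far from $w$. Then $h_{g}(e)+h_{g}(e^{\prime})=3$, so we may assume that $g$ is far from $e$ and near $e^{\prime}$. By Step 3, applied at $e$, either $v$ or $w$ is one of the other corners of the square with diagonal $[e,g]$. It cannot be $w$, which is far from $g$. So $e\sim g$.

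Thus every point of the graph is adjacent to an end of every edge. For a fixed edge $e\sim e^{\prime}$, the neighbours of $e$ and those of $e^{\prime}$ therefore partition the graph into two independent sets. If $g\sim e$ and $g^{\prime}\sim e^{\prime}$, then $g^{\prime}$ is adjacent to an end of the edge $g\sim e$ but not to $e$, so $g\sim g^{\prime}$. The graph is complete bipartite.

Call its two parts $\{e_{i}\}_{i\geq1}$ and $\{g_{j}\}_{j\geq1}$, and put $e_{0}=g_{0}=v$. The union of the squares through $v$ is the array $A_{v}$ of the vertices $a_{ij}=e_{i}+g_{j}-v$. We claim that
\[
h_{a_{ij}}(a_{kl})=1_{\{i\neq k\}}+1_{\{j\neq l\}}.
\]
This has been shown when both points are among $v$, the $e_{i}$ and the $g_{j}$. Both sides are symmetric and respect the relations $a_{ij}=a_{i0}+a_{0j}-a_{00}$ in each argument, so they agree everywhere. Hence the $a_{ij}$ are distinct and, by Step 1, the squares contained in $A_{v}$ are exactly its $2\times2$ subarrays.

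If $v^{\prime}\in A_{v}$, the subarrays through $v^{\prime}$ cover $A_{v}$, so $A_{v}\subset A_{v^{\prime}}$. Then $v\in A_{v^{\prime}}$, and by symmetry $A_{v}=A_{v^{\prime}}$. This gives the partition. The vertices which lie in no array will be called \emph{free}.

\step{Step 5. Every relation among the vertices is a linear combination of square relations.}

We use induction on $\dim\Omega$, over all models with distinct rows and $\vt\leq2$. In dimension at most one there are no such relations. Fix a vertex $v$. By Step 1, each other vertex which is not joined to $v$ by an edge can be eliminated by a square relation at $v$. So it suffices to treat a relation among $v$ and its neighbours along edges.

For such a neighbour $x$, let $x^{\circ}=v+\alpha_{x}(x-v)$, with $\alpha_{x}\in\{1,1/2\}$, be the corresponding vertex of $\mathrm{conv}\,L_{v}$. Rewrite the relation in terms of $v$ and the $x^{\circ}$. Applying $1-h_{v}$ shows that the coefficient of $v$ is now zero. By Lemma \ref{L3}(b) and the induction hypothesis, the relation is a combination of relations $x_{1}^{\circ}+x_{2}^{\circ}=x_{3}^{\circ}+x_{4}^{\circ}$ with four distinct points. Write $\alpha_{i}=\alpha_{x_{i}}$, and order the two sides so that $\nu=\alpha_{1}+\alpha_{2}-\alpha_{3}-\alpha_{4}\geq0$. Such a relation reads
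\[
\alpha_{1}x_{1}+\alpha_{2}x_{2}=\alpha_{3}x_{3}+\alpha_{4}x_{4}+\nu v.
\]
The smallest face containing $x_{1}$ and $x_{2}$ therefore contains $x_{3}$ and $x_{4}$, and also $v$ if $\nu>0$. By Step 1 this face is a square and $\nu=0$. So the relation is a multiple of the relation of that square.

\step{Step 6. Every cell which is not a vertex is the midpoint of two free vertices.}

By Step 5, a function on the vertices extends to an element of $V$ if and only if, on each array, it is the sum of a row effect and a column effect. In particular, the indicator of a row, of a column or of a free vertex extends to some $g\in V$, which is non-negative on $\Omega$. The only elements of $V$ that vanish at all the vertices where $g=0$ are the multiples of $g$. So $F=\{g=0\}$ is a facet, and $h_{F}$ is a multiple of $g$. Since $g$ takes the value $1$, (\ref{height}) shows that each non-zero value of $g$ at a cell is at least $1/2$.

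The functions attached to the rows and the free vertices add up to $1$, and so do those attached to the columns and the free vertices. At a cell $t$, at most two functions in each family are therefore non-zero. Write $t$ as a convex combination of vertices. Either the vertices used lie in a single square, or there are at most two of them. A square has no cells other than its corners. So if $t$ is not a vertex, it lies between two vertices, and by Step 1 it is the midpoint of a long edge. The ends of that edge are free, by Step 2.

\step{Conclusion.} By Steps 5 and 6, $\cP$ is the direct sum of its restrictions to the arrays and to the set of remaining cells. On an array, $V$ consists of the additive functions, and by Step 1 all cross-product ratios of $c$ equal one. This summand is a two-way independence model.

The remaining cells are the free vertices $v_{i}$ and some of their midpoints. Label $(v_{i}+v_{j})/2$ by $\{i,j\}$. On these cells $V$ consists of the functions $u_{i}+u_{j}$. This summand is the pair model with
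\[
\gamma_{ij}=\frac{c_{\{i,j\}}}{2\sqrt{c_{\{i,i\}}c_{\{j,j\}}}}\quad(i\neq j)
\]
when $\{i,j\}$ is a cell, and $\gamma_{ij}=0$ when it is not. Its matrix is positive semidefinite by (\ref{psd}). This completes the proof.

\end{document}
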